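# Multiscale Matching and the Dimension Threshold for Oracle Efficient Estimation of Homothetically Separable Regressions with a Hölder Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E(Y\mid V=v,Z=z,W=w)=H[vG(z),w]$, where $G>0$ and $H$ are unknown and Hölder smooth of order $p>1$. The regressors have an unknown density on a box, bounded away from zero and Hölder smooth of order $s>0$. Lewbel and Linton (2007) estimate $G$ as precisely as if $H$ were known, provided that $H$ is strictly monotone in its first argument and $d_W<p-5/2$. We attain the same oracle variance whenever

$$d_W+1<D^*=\min\Big\{2(p+s)\Big(1+\frac{d_Z}{p}\Big)-d_Z,\ \frac{p(2p+d_Z)}{(p-s)_+}\Big\},$$

with monotonicity replaced by a lower bound on the oracle information. When $d_W+1>D^*$, no estimator attains even the oracle rate at every law in the model. Beyond the threshold we find the pointwise minimax rate for $p\le 2s+1$, up to a logarithmic factor if $s(d_W+1)=pd_Z$. For the regression function itself, we obtain the rate and asymptotic normality of Lewbel and Linton in all dimensions. The estimators use $p$, $s$ and the constants of the model. The normal limits require a continuous error variance and a bounded conditional moment of order above two.

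*JEL Codes:* C14, C21, D24.

*Keywords:* Homothetic Function; Matching; Minimax Rate; Oracle Efficiency; Separability; Unknown Link.

## 1 Introduction

Let $(Y_i,V_i,Z_i,W_i)$, $i=1,\dots,n$, be a random sample, with $V_i$ scalar and $Z_i$, $W_i$ of dimensions $d_Z\ge1$ and $d_W\ge0$. Suppose that the regression function is

$$R(v,z,w)=H[vG(z),w].\tag{1}$$

Homothetic production functions have this form. So do the binary choice model of Matzkin (1992) and, after exponentiating $v$, the model $h[v+g(z),w]$.

Lewbel and Linton (2007), henceforth LL, estimate $G(z)$ asymptotically normally at the rate $n^{-p/(2p+d_Z)}$ when $G$ and $H$ have $p$ derivatives. A second step attains the variance of local least squares with $H$ known. Their Theorem 2 requires $\partial H/\partial\gamma$ to be bounded away from zero, where $\gamma$ is the first argument of $H$. It also requires a set on which all values of $z$ can be matched, and $p>d_W+5/2$. (We use the numbering of their manuscript of April 3, 2006.) The last condition excludes $p=2$ even when there is no $W$.

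We determine what that condition should be when $R$ is a conditional mean and the design density has Hölder smoothness $s>0$. Put $D=d_W+1$ and

$$D^*=\min\Big\{2(p+s)\Big(1+\frac{d_Z}{p}\Big)-d_Z,\ \frac{p(2p+d_Z)}{(p-s)_+}\Big\},\tag{2}$$

where the second entry is infinite if $s\ge p$. Under Assumptions A and B below, which impose neither monotonicity nor a common matching set, we prove the following.

1. If $D<D^*$, then $G(z)$ can be estimated asymptotically normally with the oracle variance.
2. If $D>D^*$, then every estimator misses the oracle rate at some fixed law, even one with monotone $H$.
3. If $D\ge D^*$ and $p\le2s+1$, the minimax rate is $n^{-2/(2+\kappa)}$, up to a logarithmic factor when $sD=pd_Z$. Here
$$\kappa=\max\Big\{\frac{D+d_Z}{p+s},\ \frac{d_Z}{p}+\frac{D(p-s)_+}{p^2}\Big\}.\tag{3}$$
4. The conclusion of LL about the regression function holds for every $p>1$, $d_Z$ and $d_W$.

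Assumption B3(b) of LL makes the reciprocal of the density continuously differentiable, which corresponds to $s=1$. With $s=1$ and $d_Z=1$, our result allows $d_W\le6$ for $p=2$, a case that LL do not cover. For $p=4$ it allows $d_W\le10$, against their $d_W\le1$. If the density is as smooth as the regression, then $D^*=4p+3d_Z$. LL also treat functions $R$ other than conditional means, which we do not.

Models with an unknown link have been studied by Horowitz (2001), Horowitz and Mammen (2007, 2011), and Jacho-Chávez, Lewbel and Linton (2010). Horowitz and Mammen (2011) obtain oracle efficiency for an additive model in any dimension. Their link has a single argument, so the dimension of $w$ does not arise. Wahl (2014) gives sufficient conditions for estimating one additive component at the oracle rate, without a link, and shows that a smooth design helps.

Our methods draw on work on nonlinear functionals. Pairwise differencing goes back at least to Ahn and Powell (1993), and biases in which two smoothness orders add appear in Newey, Hsieh and Robins (2004). Robins et al. (2008) use U-statistics at resolutions finer than the spacing of the data. Kennedy et al. (2024) and Bonvini and Kennedy (2022) localize such statistics to estimate conditional treatment effects and dose-response curves. Correcting close pairs by a coarser fit is the two-scale idea of Dobriban et al. (2026) and Aronow and Lopatto (2026). Hou and Li (2026) apply it to conditional treatment effects under a merely bounded density, and leave Hölder densities open in that problem.

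Our lower bound uses random signs as in Robins et al. (2009). From Aronow and Lopatto (2026) it takes three devices: bumps whose squares sum to one, a tilted prior under Poisson sampling, and factorization over connected components.

## 2 Informal Description of the Estimators

Given a pilot $\overline G$, form the generated regressors $C_i=(V_i\overline G(Z_i),W_i)$. If $\overline G=G$, two observations with the same $C$ have the same mean, whatever their values of $Z$. Compare observations with $Z_i$ near $z$ to a large reference sample, matching on $C$. The mean difference in $Y$ then measures the error of the pilot at $z$, relative to its average error on the reference sample.

Suppose we match at resolution $h$ in $C$ and use bandwidth $b$ in $Z$. There are about $n^2b^{d_Z}h^D$ matched pairs, so $h$ can be smaller than the spacing $n^{-1/D}$ of the data. If we first subtract an undersmoothed estimate of $H$, the matching bias is of order $h^{p+s}$.

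A single bandwidth $b$ wastes pairs. The fine scale part of the matching correction is small and varies smoothly with $z$, so it can be averaged over a wider window. We therefore split the matching kernel into frequency bands and give each band its own bandwidth in $z$. The two entries of (3) correspond to the two bands at which the variance can peak.

Each such update multiplies the error inherited from the pilot by a negative power of $n$. We repeat it on small blocks of data, and then apply it once to almost the whole sample.

## 3 Identification

Write $U=(V,W)$, $u=(v,w)$, $X=(U,Z)$ and $t\odot u=(tv,w)$, so that $R(u,z)=H(G(z)\odot u)$. Let $\Psi_U=[v_0,v_1]\times[0,1]^{d_W}$ with $0\le v_0<v_1$, and let $\Psi_Z=[0,1]^{d_Z}$. We use the maximum norm $|\cdot|$ for vectors. The norm $\|\cdot\|_{C^t}$ is the sum of the suprema of the derivatives of order at most $k=\lceil t\rceil-1$ and the Hölder seminorms, with exponent $t-k$, of those of order $k$. Put

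$$\varepsilon=Y-R(X),\qquad S(u,z)=v\,\frac{\partial R}{\partial v}(u,z).$$

**Assumption A.** *The observations are i.i.d., $E(\varepsilon\mid X)=0$, and the following hold for given $p>1$, $s>0$ and $L>1$.*

A1. *$X$ has a density $f$ on $\Psi_U\times\Psi_Z$, with $f\ge1/L$ and $\|f\|_{C^s}\le L$.*

A2. *Equation (1) holds with $\|H\|_{C^p(\mathbb R^D)}\le L$, $E[G(Z)]=1$, and $G\in\mathcal G=\{G':\|G'\|_{C^p}\le L,\ G'\ge1/L\}$.*

A3. *$\int_{\Psi_U}S(u,z)^2du\ge1/L$ for all $z$.*

A4. *$\sigma^2(x)=E(\varepsilon^2\mid X=x)\le L$.*

Let $\mathcal P$ be the class of laws satisfying Assumption A. Condition A3 keeps the information available to an oracle who knows $H$ away from zero. It allows $H$ to be flat in places or to change direction.

**Theorem 1.** *Under Assumption A, $G$ is determined by $E[G(Z)]=1$ and*

$$\nabla\log G(z)=\frac{\int S(u,z)\nabla_zR(u,z)\,du}{\int S(u,z)^2\,du}.\tag{4}$$

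*The function $H$ is determined on the support of $G(Z)\odot U$.*

**Proof of Theorem 1.** The chain rule gives $\nabla_zR=S\,\nabla\log G$. Multiply by $S$, integrate over $u$, and use A3. As $\Psi_Z$ is connected, (4) fixes $G$ up to scale. The normalization fixes the scale, and (1) then gives $H$. ■

This is the familiar argument by ratios of derivatives, as in Horowitz (2001). We use it only to start the iteration.

## 4 Estimation

Define the exponents

$$\xi_G=\frac{p}{2p+d_Z},\qquad \xi_H=\frac p{2p+D},\qquad \xi^*=\frac2{2+\kappa}.$$

Since $\xi^*>\xi_G$ is equivalent to $\kappa<2+2d_Z/p$, the sign of $\xi^*-\xi_G$ is that of $D^*-D$. Call $\xi$ *admissible* if

$$0<\xi\le\xi^*\qquad\text{and}\qquad \xi D(p-1-s)<(p-1)(p+s).\tag{5}$$

The estimators depend on an admissible $\xi$, which each theorem specifies. A *block* is a set of $N=\lfloor n/\log^4n\rfloor$ observations not used before.

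### 4.1 Bandwidths, Kernels and Initial Estimates

Put $r=n^{-\xi}$, $\xi_0=\min(\xi,\xi_G)$ and $d=D+d_Z$. For constants $\lambda_G,\lambda_H>0$ let

$$b=\lambda_Gn^{-\xi_0/p},\qquad b_H=\lambda_Hn^{-1/(2p+D)}.$$

By (5) we can choose $\ell=n^{-\upsilon}$ with

$$\frac1{2p+D}<\upsilon<\frac1D,\qquad \upsilon(p-1)(p+s)\ge\xi(p-1-s).\tag{6}$$

Fix $0<\eta_1<\min\{\xi/(p+s),\,(1-1/p)\min(s,1)/(8d)\}$ and an integer $m\ge1+p/(D\eta_1)$.

The matching resolutions are $h_j=2^{-j}n^{-\eta_1}$. Let $J$ be the first index with $h_J\le r^{1/(p+s)}$. Write $\underline s=\min(p,s)$ and $\overline s=\max(p,s)$, and let $j^\circ$ maximize

$$\Gamma_j=h_j^{-D}\max\{r^{1/p},(r/h_j^{\overline s})^{1/\underline s}\}^{-d_Z}$$

over $1\le j\le J$. With $\tau_j=(1+|j-j^\circ|)^{-2}$, the bandwidths in $z$ are

$$b_0=b,\qquad b_j=\max\{b,(\tau_jr/h_j^{\overline s})^{1/\underline s}\},\quad 1\le j\le J.\tag{7}$$

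We use three kernels. A subscript denotes rescaling, as in $M_t=t^{-D}M(\cdot/t)$.

- $K$ is bounded, is supported in $[-1,1]^{d_Z}$, integrates to one, and has vanishing moments of all orders $1\le|\alpha|<p$. Put $K_{t,z}(z')=t^{-d_Z}K((z'-z)/t)$. If this window leaves $\Psi_Z$, use instead a kernel with the same properties supported in an orthant pointing into $\Psi_Z$.
- $M$ is an even $C^\infty$ kernel on $\mathbb R^D$ with the same support and moment properties.
- $\phi$ is an even Schwartz function on $\mathbb R^D$ whose Fourier transform equals one on $\{|t|\le1\}$ and zero outside $\{|t|\le2\}$. Put $k_0=\phi_{h_0}$ and $k_j=\phi_{h_j}-\phi_{h_{j-1}}$ for $j\ge1$.

From the first block, compute histogram estimates of $f$ and $fR$ on congruent cells with sides of order $n^{-1/(4d)}$. Among the triples satisfying A1–A3, choose $(\widehat f,G^{\rm in},H^{\rm in})$ to minimize, within $1/n$, the sum of the two supremum distances to these histograms. Let $\widehat R$ and $\widehat S$ be the implied versions of $R$ and $S$. All approximate minimizers are taken from countable dense sets, so they are measurable.

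We also allow a weight function $\widehat q:\Psi_U\to[1/L,L]$ computed from the first block. The default is $\widehat q\equiv1$.

### 4.2 Multiscale Matching

Let $\overline G\in\mathcal G$ be the current pilot. Put $C_i=\overline G(Z_i)\odot U_i$ and $\Delta=G/\overline G-1$.

Fix a small trimming constant $\zeta>0$. Let $\Psi^t$ be the set of $u$ whose $t$-neighborhood lies in $\Psi_U$. Choose $\zeta'\le\zeta$, proportional to $\zeta$, so that $v_1|G'(z')/G'(z'')-1|\le\zeta/4$ whenever $G'\in\mathcal G$ and $|z'-z''|\le\zeta'$. A *patch* is a box $Q\subset\Psi_Z$ of diameter at most $\zeta'$, with a marked point $z_Q\in Q$.

Given a patch and a bounded probability density $\pi$ supported in it, define the following.

- $\chi_U$ is a smooth function with values in $[0,1]$, equal to one on $\Psi^{3\zeta}$ and supported in $\Psi^{2\zeta}$. Put $\chi(c)=\chi_U(\overline G(z_Q)^{-1}\odot c)$.
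- $\omega$ is the convolution of $\widehat q\,\widehat S(\cdot,z_Q)1_{\Psi^{5\zeta}}$ with a smooth even probability density supported in $[-\zeta,\zeta]^D$.
- $\widehat A(z')=\int\omega(u)(\widehat S\widehat f)(u,z')\,du$.
- $\varpi(u,z')=\pi(z')\overline G(z')/\widehat f(u,z')$.

The function $\widehat S\widehat f$ is uniformly Hölder and $\widehat S$ satisfies A3. Hence there is $\zeta_0>0$, depending only on the class, such that $\widehat A\ge L^{-3}/2$ on $Q$ whenever $\zeta\le\zeta_0$. We always take $\zeta\le\zeta_0$.

Next we compute an undersmoothed link. Start from $\widehat H_0=0$ and, with a new block at each step, set

$$\widehat H_{k+1}(c)=(M_\ell*\widehat H_k)(c)+\frac1N\sum_{i\in\text{block}}M_\ell(c-C_i)\varpi(X_i)\{Y_i-\widehat H_k(C_i)\}.\tag{8}$$

Put $\widehat H=\widehat H_m$ and $\widehat\varepsilon_i=Y_i-\widehat H(C_i)$.

Let $I$ and $I'$ be two further disjoint samples, each of size at least $N$. For functions $\mu_0,\dots,\mu_J$ supported in $Q$, the matching statistic is

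$$T=\frac1{|I||I'|}\sum_{i\in I}\sum_{l\in I'}\sum_{j=0}^J\mu_j(Z_i)\,k_j(C_i-C_l)\,\omega(U_i)\,\chi(C_l)\varpi(X_l)\,(\widehat\varepsilon_i-\widehat\varepsilon_l).\tag{9}$$

When every $\mu_j$ equals $\mu/\widehat A$ for one bounded function $\mu$, we write $T(\mu,\pi)$. This estimates $\int\mu\,(\Delta-\int\pi\Delta)$.

Chaining such comparisons gives an estimate of $\int\nu\Delta$ for any bounded $\nu$ on $\Psi_Z$. Partition $\Psi_Z$ into congruent cubes $Q_1,\dots,Q_{\overline k}$, ordered so that each $Q_k\cup Q_{k+1}$ is a patch. Let $\pi_k$ be the uniform density on $Q_k$, and let $\widehat f_Z$ be the $Z$-marginal of $\widehat f$. Put

$$t_\nu=\frac{\int\nu}{\int\overline G\widehat f_Z},\qquad \nu_0=\nu-t_\nu\overline G\widehat f_Z,\qquad t_k=\int_{Q_1\cup\dots\cup Q_k}\nu_0,$$

and define

$$\mathcal L(\nu)=t_\nu\Big\{1-\frac1{|I|}\sum_{i\in I}\overline G(Z_i)\Big\}+\sum_{k\le\overline k}T(\nu_01_{Q_k},\pi_k)+\sum_{k<\overline k}t_kT(\pi_k,\pi_{k+1}).\tag{10}$$

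### 4.3 Estimation of G

For $z\in\Psi_Z$ take the patch $Q=\{z'\in\Psi_Z:|z'-z|\le\zeta'/2\}$, with $z_Q=z$ and $\pi$ uniform on $Q$. Let $T_z$ be the statistic (9) with $\mu_j=K_{b_j,z}/\widehat A(z)$. The *update* of the pilot is

$$G^+(z)=\int K_{b,z}\overline G+\overline G(z)\{T_z+\mathcal L(\pi)\}.\tag{11}$$

All statistics in one update share the same $m$ blocks and the same samples $I$ and $I'$.

Start from $\overline G=G^{\rm in}$ and carry out $\lceil\log n\rceil$ rounds, with $\zeta=\zeta_0$ and with blocks for $I$ and $I'$. In each round, compute $\lceil\log^2n\rceil$ independent copies of the update and take their median at each point of the grid of mesh $1/n$ in $\Psi_Z$. The new pilot is an element of $\mathcal G$ that minimizes, within $1/n$, the maximum distance to these medians. Taking medians to boost the probability of success is the device of Nemirovsky and Yudin (1983). The rounds use $O(N\log^3n)=o(n)$ observations.

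The estimator $\widetilde G(z)$ is one more update of the last pilot. In this update $I'$ is a block and $I$ contains all remaining observations. We also let $\zeta=\zeta_n\to0$ slowly, at a speed that depends only on the class and the tuning constants (see Section 7.3).

For results on rates alone we use a variant $\widetilde G_{\rm e}(z)$. Its last update has $\zeta=\zeta_0$ and divides the remaining observations evenly between $I$ and $I'$.

### 4.4 Estimation of the Regression Function

Let $x=(u,z)$ be an interior point. Take $\overline G$, $\widehat H$, $I$ and $\mathcal L$ from the last update at $z$. Put $\overline c=\overline G(z)\odot u$ and

$$\widehat\nu(z')=\frac{(\chi_U\widehat f)(\overline G(z')^{-1}\odot\overline c,\,z')}{\overline G(z')\,\widehat f_C},$$

where the constant $\widehat f_C$ makes $\widehat\nu$ integrate to one. Define

$$\widetilde H=(M_{b_H}*\widehat H)(\overline c)+\frac1{|I|\widehat f_C}\sum_{i\in I}M_{b_H}(\overline c-C_i)\chi_U(U_i)\widehat\varepsilon_i,$$

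$$\widetilde R(x)=\widetilde H+\widehat S(x)\Big\{\frac{\widetilde G(z)}{\overline G(z)}-1-\mathcal L(\widehat\nu)\Big\}.\tag{12}$$

The last term corrects for the generated regressor.

## 5 Distribution Theory

**Assumption B.** *The function $\sigma^2$ is continuous, and $\sup_xE(|\varepsilon|^{2+\iota}\mid X=x)<\infty$ for some $\iota>0$. There is a function $q$ with $\|\widehat q-q\|_2\to0$ in probability.*

The last condition is trivial for $\widehat q\equiv1$. Fix $z$, let $\Lambda(u)=v\,(\partial H/\partial\gamma)(vG(z),w)$, and define

$$\psi_q(u)=\frac{q(u)\Lambda(u)}{\int q\Lambda^2f(\cdot,z)},\qquad \Omega_q(z)=\|K\|_2^2\int\psi_q(u)^2(\sigma^2f)(u,z)\,du.$$

Let $\beta_G=\int K_{b,z}G-G(z)$. This bias is $O(b^p)$ and involves neither $f$ nor $H$.

**Theorem 2.** *Suppose that Assumptions A and B hold, that $D<D^*$, and that $z$ is an interior point of $\Psi_Z$. There is an admissible $\xi>\xi_G$. For any such $\xi$, we have $b=\lambda_Gn^{-1/(2p+d_Z)}$ and*

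$$\widetilde G(z)-G(z)-\beta_G=\frac1n\sum_{i=1}^nK_{b,z}(Z_i)\psi_q(U_i)\varepsilon_i+o_p(n^{-\xi_G}).$$

*Consequently*

$$\sqrt{nb^{d_Z}}\,\big[\widetilde G(z)-G(z)-\beta_G\big]\Longrightarrow N(0,\Omega_q(z)).$$

For an interior point $x=(u,z)$ put $c=G(z)\odot u$, and let $\mathcal Z_c$ be the set of $z'$ for which $G(z')^{-1}\odot c$ is interior to $\Psi_U$. Define

$$f_C(c)=\int_{\mathcal Z_c}\frac{f(G(z')^{-1}\odot c,z')}{G(z')}\,dz',\qquad \sigma_C^2(c)=\frac1{f_C(c)}\int_{\mathcal Z_c}\frac{(\sigma^2f)(G(z')^{-1}\odot c,z')}{G(z')}\,dz'.$$

These are versions of the density of $G(Z)\odot U$ and of the error variance given that vector. Let $\beta_H=(M_{b_H}*H)(c)-H(c)=O(b_H^p)$ and $\xi_R=\min(\xi_G,\xi_H)$.

**Theorem 3.** *Suppose that Assumptions A and B hold and that $x$ is an interior point. Whatever the dimensions, there is an admissible $\xi>\xi_R$. For any such $\xi$,*

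$$n^{\xi_R}\big[\widetilde R(x)-R(x)-\beta_H-\Lambda(u)\beta_G\big]\Longrightarrow N(0,\Omega_R),$$

$$\Omega_R=\lambda_G^{-d_Z}\Lambda(u)^2\,\Omega_q(z)\,1(D\le d_Z)+\lambda_H^{-D}\|M\|_2^2\,\frac{\sigma_C^2(c)}{f_C(c)}\,1(D\ge d_Z).$$

The slower of the two terms determines the variance. (The corresponding indicators appear to be interchanged in the manuscript of LL.)

### 5.1 Efficiency

For $q\equiv1$, the variance $\Omega_q(z)$ is the variance $\Omega_4(z)$ of LL, up to the scaling of the bandwidth. This is the variance of local least squares with $H$ known. For $D>d_Z$, the variance $\Omega_R$ is that of a kernel regression with $G$ known.

Suppose also that $\sigma^2\ge1/L$. By the Cauchy–Schwarz inequality, $\Omega_q$ is smallest at $q=1/\sigma^2(\cdot,z)$, where it equals $\|K\|_2^2/\int(\Lambda^2f/\sigma^2)(u,z)\,du$. This weight is feasible. Average $\{Y_i-\widehat R(X_i)\}^2$ over the histogram cells of the first block, truncate to $[1/L,L]$, and let $\widehat q(u)$ be the reciprocal at $(u,z)$. The law of large numbers and Lemma 2 give consistency at each $u$, and dominated convergence gives it in $L^2$.

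The next theorem shows that $D^*$ cannot be raised.

**Theorem 4.** *Let $z$ be an interior point of $\Psi_Z$.*

*(a) If $D>D^*$, then for every sequence of estimators $\check G_n$ there is a fixed law under which $\check G_n-G(z)$ is not $O_p(n^{-\xi_G})$. The law satisfies Assumption A for some $L$, with smoothness orders strictly larger than $p$ and $s$.*

*(b) If $D\ge D^*$ and $L$ is large enough, there is $c_0>0$ such that, for all large $n$,*

$$\inf_{\check G}\ \sup_{P\in\mathcal P}P\big(|\check G-G(z)|>c_0n^{-\xi^*}\big)\ge1/3.$$

*(c) If $D\ge D^*$ and $\xi=\xi^*$ is admissible, then $\widetilde G_{\rm e}(z)-G(z)=O_p(l_nn^{-\xi^*})$ uniformly over $\mathcal P$. Here $l_n=1$ if $sD\ne pd_Z$, and $l_n$ is a power of $\log n$ otherwise. The exponent $\xi^*$ is admissible if $D=D^*$, and in every dimension if $p\le2s+1$.*

*The laws used in (a) and (b) have binary $Y$, continuous $\sigma^2$, $\partial H/\partial\gamma$ bounded away from zero on the range of the index, and $G$ as close to one as desired.*

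Thus the monotonicity and matching conditions of LL do not move the threshold. When $s=p$ and $D\ge4p+3d_Z$, the minimax rate is $n^{-4p/(4p+d)}$.

## 6 Extensions and Conclusions

For the regression model (1) with a Hölder design density, the boundary for oracle efficient estimation of $G$ is $d_W+1=D^*$. The regression function can be estimated at the rate of LL on both sides of it. The results cover $h[v+g(z),w]$, with $V$ replaced by $e^V$ and $G$ proportional to $e^g$. They cover a conditional distribution function at a point, with $Y$ an indicator.

Three questions remain open. At $D=D^*$ we obtain the oracle rate, apart from the factor $l_n$, but not the oracle variance. We do not know whether $l_n$ is needed when $sD=pd_Z$. When $p>2s+1$ and $D$ is so far above $D^*$ that $\xi^*$ violates (5), we have the lower bound but no matching estimator.

The estimators take $p$, $s$ and $L$ as known and split the sample many times. They are designed to establish what is attainable, and we make no claim about their behavior in small samples.

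## 7 Appendix

In Sections 7.1–7.3, the constants in $\lesssim$ and $O(\cdot)$ depend only on the class, the tuning constants and $\zeta$. Bounds hold once $n$ exceeds a number that depends on the same quantities. The letter $\eta$ denotes a positive exponent that depends on neither $\zeta$ nor the law. It may decrease from line to line, and so absorbs powers of $\log n$. We use the standard interpolation inequality

$$\|\varphi\|_{C^t}\lesssim\|\varphi\|_\infty^{1-t/t'}\|\varphi\|_{C^{t'}}^{t/t'},\qquad 0<t<t',$$

valid on a box or on Euclidean space.

### 7.1 Preliminaries

**Lemma 1.** *(a) The claims about admissibility in Theorems 2, 3 and 4 hold.*

*(b) We have $b\le b_j\lesssim n^{-\eta}$ and $\sum_{j=1}^J(b_j^{d_Z}h_j^D)^{-1/2}\lesssim l_n\,nr$. Here $l_n=1$ if $D\underline s\ne d_Z\overline s$, and $l_n$ is a power of $\log n$ otherwise.*

**Proof.** (a) The second inequality in (5) is an open condition, and it is trivial unless $s<p-1$. Assume $s<p-1$ when checking it.

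If $D\le D^*$, then $\xi_G\le\xi^*$ and $\xi_GD\le p^2/(p-s)$. Since $p(p-1-s)<(p-1)(p-s)$, we get $\xi_GD(p-1-s)<p(p-1)$. So $\xi_G$ is admissible, and so is a slightly larger exponent if $D<D^*$.

In general $\kappa\le2\max(D,d_Z)/p$, which gives $\xi^*>\xi_R$. Also $\xi_RD<p$. So an exponent slightly above $\xi_R$ is admissible.

Finally, $\kappa>D/(p+s)$ gives $\xi^*D<2(p+s)$. If $p\le2s+1$, then $p-1-s\le(p-1)/2$, and $\xi^*$ is admissible.

(b) The first claim follows from $h_j\ge r^{1/(p+s)}/2$ and $\underline s+\overline s=p+s$.

For the second, regard $\Gamma_j$ as a function of $h=h_j$. Its logarithm is the minimum of two affine functions of $\log(1/h)$, with slopes $D$ and $D-d_Z\overline s/\underline s$. The kink is at $h=r^{(p-s)_+/p^2}$. The maximum over $r^{1/(p+s)}\le h\le1$ is therefore attained at the kink or at $h=r^{1/(p+s)}$. The values there are $r^{-d_Z/p-D(p-s)_+/p^2}$ and $r^{-d/(p+s)}$. Hence $\Gamma_j\lesssim r^{-\kappa}$.

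If the second slope is not zero, concavity gives $\Gamma_j\lesssim r^{-\kappa}2^{-c'|j-j^\circ|}$ for some $c'>0$. Since $b\gtrsim r^{1/p}$, we have $(b_j^{d_Z}h_j^D)^{-1}\lesssim\tau_j^{-d_Z/\underline s}\Gamma_j$. Summing square roots, with $J=O(\log n)$, gives the bound $l_nr^{-\kappa/2}$. Lastly, $r^{-\kappa/2}\le nr$ because $\xi\le\xi^*$. ■

**Lemma 2.** *With probability tending to one, uniformly over $\mathcal P$,*

$$\|\widehat f-f\|_\infty+\|\widehat S-S\|_\infty+\|G/G^{\rm in}-1\|_\infty\le n^{-\eta_1}.$$

**Proof.** There are $O(n^{1/4})$ cells, and each histogram value has variance $O(n^{1/4}/N)$. By Chebyshev's inequality and a union bound, all stochastic errors are below $n^{-1/8}$ with probability tending to one. The biases are $O(n^{-\min(s,1)/(4d)})$.

The true triple is a candidate in the minimization. So $\widehat f-f$ and $\widehat R-R$ are uniformly $O(n^{-\eta_2})$, where $\eta_2=\min(s,1)/(8d)$. Both $R$ and $\widehat R$ are bounded in $C^p$, so their gradients differ by $O(n^{-\eta_2(1-1/p)})$. By (4), the same bound holds for $\nabla\log(G^{\rm in}/G)$. The normalizations $\int G^{\rm in}\widehat f=\int Gf=1$ then give it for $G/G^{\rm in}-1$. Finally, $\eta_1<\eta_2(1-1/p)$. ■

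### 7.2 Analysis of One Update

We condition on all observations used before the update. We assume that they satisfy the conclusion of Lemma 2 and that $\delta=\|\Delta\|_\infty\le n^{-\eta_1}$. The symbol $O_2(t)$ denotes a variable whose conditional root mean square is $O(t)$.

Fix a patch $Q$ and a density $\pi$. Put $\overline\Delta=\int\pi\Delta$, $H_\pi(c)=H((1+\overline\Delta)\odot c)$, and $\dot H=\gamma\,\partial H/\partial\gamma$. Since $R(X_i)=H((1+\Delta(Z_i))\odot C_i)$, we can write

$$Y_i=H_\pi(C_i)+\rho(C_i,Z_i)+\varepsilon_i,\qquad \rho(c,z')=\dot H(c)\{\Delta(z')-\overline\Delta\}+O(n^{-\eta}\delta).\tag{13}$$

The remainder is uniform over bounded $c$ and all $z'\in\Psi_Z$. It comes from the Hölder continuity of $\partial H/\partial\gamma$.

The pair $(C_i,Z_i)$ has a bounded density. After weighting by $\omega(U_i)$ and by $\varpi(X_i)$, this density becomes, respectively,

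$$a(c,z')=\frac{(\omega f)(\overline G(z')^{-1}\odot c,z')}{\overline G(z')},\qquad a_1(c,z')=\pi(z')\,(f/\widehat f)(\overline G(z')^{-1}\odot c,z'),$$

both taken as zero off the support. Put

$$F_1=\int a_1\,dz',\qquad F=\chi F_1,\qquad \varrho=\int\rho\,a_1\,dz',\qquad \overline\Psi^t=\overline G(z_Q)\odot\Psi^t.$$

The choice of $\zeta'$ has two consequences for $z'\in Q$. First, $a(\cdot,z')$ is supported in $\overline\Psi^{3\zeta}$, where $\chi=1$. Second, $\overline G(z')^{-1}\odot\overline\Psi^\zeta\subset\Psi_U$. The second fact and (13) give

$$F_1=1+O(n^{-\eta_1})\ \text{ and }\ \varrho=O(n^{-\eta}\delta)\ \text{ on }\overline\Psi^\zeta,\qquad \|F\|_{C^s(\mathbb R^D)}\lesssim1.\tag{14}$$

**Lemma 3.** *Let $\widehat e=H_\pi-\widehat H$. There is a nonrandom function $e$ on $\mathbb R^D$, with $\|e\|_\infty\lesssim\ell^p$ and $\|e\|_{C^p}\lesssim1$, such that uniformly on $\overline\Psi^{2\zeta}$*

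$$E\widehat e=e+O(n^{-\eta}\delta),\qquad E\widehat e^{\,2}\lesssim n^{-\eta}.$$

*Moreover, $\operatorname{var}\int\varphi\widehat e\lesssim\|\varphi\|_2^2/N$ for nonrandom $\varphi$ supported in that set.*

**Proof.** Let $\mathcal N_k$ be the set of points of $\overline\Psi^\zeta$ at distance at least $k\ell$ from its complement. For large $n$, $\mathcal N_m\supset\overline\Psi^{3\zeta/2}$. From (8) and (13),

$$E(\widehat H_{k+1}\mid\widehat H_k)=M_\ell*\big[H_\pi-(1-F_1)(H_\pi-\widehat H_k)+\varrho\big].\tag{15}$$

Thus $H_\pi-E\widehat H_k=e_k+e_k'$, where $e_0=H_\pi$, $e_0'=0$, and

$$e_{k+1}=H_\pi-M_\ell*H_\pi+M_\ell*[(1-F_1)e_k],\qquad e'_{k+1}=M_\ell*[(1-F_1)e'_k-\varrho].$$

By (14) and induction, $|e_k'|\lesssim n^{-\eta}\delta$ and $|e_k|\lesssim\ell^p+n^{-k\eta_1}$ on $\mathcal N_k$. By the choice of $m$, the last bound is $O(\ell^p)$ for $k=m-1$ and $k=m$. Convolution with $M_\ell$ maps bounded functions into $C^p$ with norm $O(\ell^{-p})$. Hence $\|e_m\|_{C^p(\mathcal N_m)}\lesssim1$. Let $e$ be $e_m$ times a smooth cutoff that equals one on $\overline\Psi^{2\zeta}$ and is supported in $\overline\Psi^{3\zeta/2}$.

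For the variances, we show by induction that on $\mathcal N_k$

$$\operatorname{var}\widehat H_k(c)\lesssim(N\ell^D)^{-1},\qquad \operatorname{var}\int\varphi\widehat H_k\lesssim\|\varphi\|_2^2/N.$$

Let $\nu$ be a finite signed measure on $\mathcal N_{k+1}$, and put $\varphi=M_\ell*\nu$. By the induction hypothesis and $N\ell^D\gtrsim n^\eta$, the function $E\widehat H_k^2$ is bounded on $\mathcal N_k$. So the expected conditional variance of $\int\widehat H_{k+1}d\nu$ given $\widehat H_k$ is $O(\|\varphi\|_2^2/N)$. By (15), its conditional mean is a constant plus $\int\varphi(1-F_1)\widehat H_k$, whose variance is also $O(\|\varphi\|_2^2/N)$. Take for $\nu$ a point mass, and then a measure with an $L^2$ density. This completes the induction. ■

The matching bias in band $j\ge0$ is

$$B_j(z')=\iint k_j(c-c')\,a(c,z')F(c')\{e(c)-e(c')\}\,dc\,dc',\qquad z'\in Q.$$

**Lemma 4.** *We have $\sup_Q|\sum_{j=0}^JB_j|\lesssim r$, and $\|B_j\|_{C^{\underline s}(Q)}\lesssim h_j^{\overline s}$ for $1\le j\le J$.*

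**Proof.** *Step 1: a commutator bound.* Fix $j\ge1$ and write $h=h_j$. The kernel $k_j$ is the rescaling to $h$ of a fixed Schwartz function all of whose moments vanish. For $g$ with $\|g\|_{C^s}\lesssim1$, define

$$\mathcal E_j[g](c)=\int k_j(t)\{e(c)-e(c-t)\}g(c-t)\,dt.$$

Expand $e(c-t)$ around $c$. The Taylor remainder contributes $O(h^p)$. For $1\le|\alpha|<p$, interpolation gives $\|\partial^\alpha e\|_\infty\lesssim\ell^{p-|\alpha|}$. Expanding $g$ and using the vanishing moments gives $\int k_j(t)t^\alpha g(c-t)dt=O(h^{|\alpha|+s})$. The product of these two bounds is at most of order $\ell^{p-1}h^{1+s}$ if $h\le\ell$, and of order $h^p$ otherwise. Hence

$$\|\mathcal E_j[g]\|_\infty\lesssim\mathfrak e_j:=h_j^p+\ell^{p-1}h_j^{1+s}.\tag{16}$$

By (6) and $h_j\ge r^{1/(p+s)}/2$, we have $\mathfrak e_j\lesssim h_j^p$ for $j\le J$.

*Step 2: a second factor $h^s$.* The form $\langle g_1,g_2\rangle=\int g_1\mathcal E_j[g_2]$ is antisymmetric, because $k_j$ is even. Let $g_1$ and $g_2$ be bounded in $C^s$ and supported in a fixed bounded set. Put $g_i^\flat=\phi_{4h}*g_i$. Then $\|g_i^\flat\|_{C^s}\lesssim1$ and $\|g_i-g_i^\flat\|_1\lesssim h^s$.

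The Fourier transform of $k_j$ vanishes on $\{|t|\le1/(2h)\}$, and that of $\phi_{4h}$ vanishes outside this set. So $k_j*g_i^\flat=0$, and

$$\langle g_1^\flat,g_2^\flat\rangle=\int e\,g_1^\flat\,(k_j*g_2^\flat)-\int e\,g_2^\flat\,(k_j*g_1^\flat)=0.$$

Therefore, by (16),

$$|\langle g_1,g_2\rangle|=|\langle g_1-g_1^\flat,g_2\rangle-\langle g_2-g_2^\flat,g_1^\flat\rangle|\lesssim h_j^s\mathfrak e_j.\tag{17}$$

*Step 3: the sum.* We have $B_j(z')=\langle a(\cdot,z'),F\rangle$. The partial sums of the $k_j$ are approximate identities and $e$ is Lipschitz, so $\sum_{j=0}^\infty B_j=0$. By (17),

$$\Big|\sum_{j\le J}B_j\Big|=\Big|\sum_{j>J}B_j\Big|\lesssim h_J^s\mathfrak e_J\lesssim r.$$

*Step 4: smoothness in $z'$.* Write $B_j(z')=\Phi_j(\overline G(z'),z')$, where

$$\Phi_j(t,z')=\int t^{-1}(\omega f)(t^{-1}\odot c,z')\,\mathcal E_j[F](c)\,dc,\qquad 1/L\le t\le L.$$

The factor multiplying $\mathcal E_j[F]$ is bounded in $C^s$ jointly in $(t,c,z')$ and has bounded support. For $j\le J$, (16) gives $\|\Phi_j\|_{C^s}\lesssim h_j^p$, and (17) gives $\|\Phi_j\|_\infty\lesssim h_j^{p+s}$. If $s>p$, interpolation between these bounds gives $\|\Phi_j\|_{C^p}\lesssim h_j^s$. In every case $\|\Phi_j\|_{C^{\underline s}}\lesssim h_j^{\overline s}$. Composition with $\overline G$ preserves this bound, since $\overline G$ is bounded in $C^p$, $p>1$ and $\underline s\le p$. ■

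Put $A(z')=\int\omega(u)(Sf)(u,z')\,du$, so that $A=\widehat A+O(n^{-\eta})$. Define

$$\epsilon_n=n^{-\eta}\delta+n^{-\xi_G-\eta}+\frac{l_n\,nr}{\sqrt{|I||I'|}}.$$

**Lemma 5.** *If $\|\mu_j\|_1\lesssim1$ and $\|\mu_j\|_2\lesssim b_j^{-d_Z/2}$ for all $j$, then*

$$T=\frac1{|I|}\sum_{i\in I}\mu_0(Z_i)\omega(U_i)\varepsilon_i+\int\mu_0A\,(\Delta-\overline\Delta)+\sum_{j=0}^J\int\mu_jB_j+O_2(\epsilon_n).$$

**Proof.** The statistic involves $\widehat H$ only on $\overline\Psi^{2\zeta}$. We have $\widehat\varepsilon_i=\varepsilon_i+\widehat e(C_i)+\rho(C_i,Z_i)$ and $\|k_j\|_1\lesssim1$. By (14), on $\overline\Psi^{3\zeta}$,

$$k_0*F=1+O(n^{-\eta}),\qquad k_j*F=O(h_j^s)=O(n^{-\eta})\quad(j\ge1).\tag{18}$$

*The conditional mean.* We have

$$E(T\mid\widehat H)=\sum_j\iiint\mu_j(z')k_j(c-c')a(c,z')\big[F(c')\{\widehat e(c)-\widehat e(c')+\rho(c,z')\}-(\chi\varrho)(c')\big]\,dc\,dc'\,dz'.$$

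The part involving $\widehat e$ has the form $\int\varphi\widehat e$, with $\|\varphi\|_\infty\lesssim J$ and $\varphi$ supported in $\overline\Psi^{2\zeta}$. By Lemma 3 it equals $\sum_j\int\mu_jB_j+O_2(n^{-\eta}\delta+J/\sqrt N)$. The part involving $\varrho$ is $O(n^{-\eta}\delta)$ by (14).

For the part involving $\rho$, note that $\int a(c,z')\dot H(c)\,dc=A(z')+O(n^{-\eta})$. By (13) and (18), this part equals $\int\mu_0A(\Delta-\overline\Delta)+O(n^{-\eta}\delta)$.

Given $\widehat H$, the Hoeffding decomposition splits $T-E(T\mid\widehat H)$ into three terms.

*The projection on $I$.* This is the centered average of

$$\sum_j\mu_j(Z_i)\omega(U_i)\big[\widehat\varepsilon_i\,(k_j*F)(C_i)-\{k_j*(\widehat eF+\chi\varrho)\}(C_i)\big].$$

By (18), Lemma 3 and Minkowski's inequality, this variable equals $\mu_0(Z_i)\omega(U_i)\varepsilon_i+O_2(n^{-\eta}b^{-d_Z/2})$. Since $(nb^{d_Z})^{-1/2}\lesssim n^{-\xi_G}$, the centered average of the remainder is $O_2(n^{-\xi_G-\eta})$.

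*The projection on $I'$.* This is the centered average of $\chi(C_l)\varpi(X_l)\{\varphi_1(C_l)-\varphi_2(C_l)\widehat\varepsilon_l\}$, where

$$\varphi_1=\sum_j\int\mu_j(z')\,k_j*[a(\cdot,z')(\widehat e+\rho(\cdot,z'))]\,dz',\qquad \varphi_2=\sum_j\int\mu_j(z')\,k_j*a(\cdot,z')\,dz'.$$

Uniformly in $c$, we have $\varphi_1(c)=O_2(J)$ and $\varphi_2(c)=O(J)$. So the projection is $O_2(J/\sqrt N)$, which is $O_2(n^{-\xi_G-\eta})$ because $\xi_G<1/2$.

*The degenerate term.* The $j$th summand of (9) has second moment $O(\|\mu_j\|_2^2\|k_j\|_2^2)=O(b_j^{-d_Z}h_j^{-D})$. So this term is

$$O_2\Big((|I||I'|)^{-1/2}\sum_{j=0}^J(b_j^{d_Z}h_j^D)^{-1/2}\Big).$$

The band $j=0$ contributes $O(n^{-\xi_G-\eta})$, because $D\eta_1<1$. Lemma 1(b) bounds the other bands. ■

**Lemma 6.** *If $\|\nu\|_\infty\lesssim1$ and $\nu$ is determined by earlier observations, then $\mathcal L(\nu)=\int\nu\Delta+O_2(\epsilon_n)$. Uniformly in $z\in\Psi_Z$,*

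$$G^+(z)=\int K_{b,z}G+\frac{\overline G(z)}{\widehat A(z)\,|I|}\sum_{i\in I}K_{b,z}(Z_i)\omega(U_i)\varepsilon_i+O_2(\epsilon_n).\tag{19}$$

**Proof.** Apply Lemma 5 with all $\mu_j=\mu/\widehat A$ and $\mu$ bounded. The linear term is $O_2(N^{-1/2})$, and the bias is $O(r)$ by Lemma 4. So

$$T(\mu,\pi)=\int\mu\,(\Delta-\overline\Delta)+O_2(\epsilon_n).$$

Since $\int\nu_0=0$, summation by parts shows that the last two sums in (10) add up to $\int\nu_0\Delta+O_2(\epsilon_n)$. Since $E[G(Z)]=1$,

$$\int\overline G\widehat f_Z\Delta=1-E[\overline G(Z)]+O(n^{-\eta}\delta).$$

So the first term of (10) is $\int(\nu-\nu_0)\Delta+O_2(\epsilon_n)$. This proves the first claim.

For $T_z$, Lemma 4 and (7) give

$$\Big|\sum_j\int K_{b_j,z}B_j\Big|\le\Big|\int K_{b,z}\sum_jB_j\Big|+\sum_{j:\,b_j>b}\Big|\int(K_{b_j,z}-K_{b,z})B_j\Big|\lesssim r+\sum_{j:\,b_j>b}b_j^{\underline s}h_j^{\overline s}\lesssim r,$$

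because $\sum_j\tau_j\lesssim1$. On the support of $K_{b,z}$ we have $A/\widehat A(z)=1+O(n^{-\eta})$. So by Lemma 5, $T_z+\mathcal L(\pi)$ equals its linear term plus $\int K_{b,z}\Delta+O_2(\epsilon_n)$. Finally,

$$\int K_{b,z}\overline G+\overline G(z)\int K_{b,z}\Delta=\int K_{b,z}G+O(b\delta),$$

which gives (19). ■

### 7.3 Proofs of the Upper Bounds

**The pilot.** In each round, (19) bounds the root mean square error of every copy of $G^+(z)$ by a constant times $n^{-\eta}\delta+n^{-\xi_0}\log^{\mathsf C}n$, for some constant $\mathsf C$. By Chebyshev's inequality, each copy lies within twice this bound with probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $\exp(-\log^2n/8)$. A union bound covers all grid points and all rounds.

The true $G$ is a candidate for the new pilot, and elements of $\mathcal G$ are Lipschitz. Hence

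$$\delta_{\rm new}\lesssim n^{-\eta}\delta+n^{-\xi_0}\log^{\mathsf C}n.$$

Since $\eta_1<\xi_0$, the hypothesis $\delta\le n^{-\eta_1}$ is preserved from round to round. With probability tending to one, uniformly over $\mathcal P$, the last pilot therefore satisfies

$$\delta\lesssim n^{-\xi_0}\log^{\mathsf C}n.\tag{20}$$

**The choice of $\zeta_n$.** For each fixed $\zeta$, the bounds for the last update hold for $n\ge n(\zeta)$ with a constant $\mathsf C(\zeta)$, and $\eta$ does not depend on $\zeta$. Let $\zeta_n\to0$ so slowly that eventually $n\ge n(\zeta_n)$, $\mathsf C(\zeta_n)\le\log n$ and $\zeta_n\ge1/\log n$. We include here the $\zeta$-dependent constants in the proof of Theorem 3. The bounds then hold along $\zeta_n$ with an extra factor $\log n$.

**Proof of Theorem 2.** Since $\xi>\xi_G$, (20) gives $\epsilon_n\lesssim n^{-\xi_G-\eta}$. The function $\omega$ is bounded uniformly in $\zeta$. By Lemma 2, Assumption B and the $L^2$ convergence of mollifications, $\omega\to qS(\cdot,z)$ in $L^2$ in probability. As $S(\cdot,z)=G(z)\Lambda$, it follows that $\overline G(z)\omega/\widehat A(z)\to\psi_q$ in $L^2$ in probability.

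A conditional variance calculation now lets us replace the weight in (19) by $\psi_q$, at a cost of $o_p(n^{-\xi_G})$. Since $|I|/n\to1$, extending the average to all $n$ observations has a cost of the same order. This proves the expansion.

By continuity of $\sigma^2f$, the variance of the leading term times $nb^{d_Z}$ tends to $\Omega_q(z)$. Its standardized Lyapunov sum is $O((nb^{d_Z})^{-\iota/2})$. The normal limit follows. ■

**Proof of Theorem 3.** For large $n$, the window of $M_{b_H}$ around $\overline c$ lies in $\overline\Psi^{3\zeta}$, and $\widehat f_C$ is bounded below by a constant depending on $x$. Let $a_2$ be the density of $(C_i,Z_i)$ weighted by $\chi_U(U_i)/\widehat f_C$. Because $\chi_Uf$ is Hölder, $a_2(c',z')=\widehat\nu(z')+O(n^{-\eta})$ for $c'$ in the window. Hence $F_2=\int a_2\,dz'=1+O(n^{-\eta})$ there. We have

$$E(\widetilde H\mid\widehat H)=(M_{b_H}*H_\pi)(\overline c)-\{M_{b_H}*[(1-F_2)\widehat e]\}(\overline c)+\iint M_{b_H}(\overline c-c')\,(\rho a_2)(c',z')\,dc'dz'.$$

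Consider the three terms in turn.

- Since $c=(1+\Delta(z))\odot\overline c$, the mean value theorem shows that the first is $(M_{b_H}*H)(c)-\dot H(c)\{\Delta(z)-\overline\Delta\}+O(n^{-\eta}\delta)$.
- By Lemma 3 and $\ell\lesssim b_H$, the second is $O_2(n^{-\xi_H-\eta}+n^{-\eta}\delta)$.
- By (13), the third is $\dot H(c)\{\int\widehat\nu\Delta-\overline\Delta\}+O(n^{-\eta}\delta)$.

Next, $\widehat\varepsilon_i-\varepsilon_i$ is $O_2(n^{-\eta})$ on the window. So $\widetilde H-E(\widetilde H\mid\widehat H)=\mathcal M_n+O_2(n^{-\xi_H-\eta})$, where

$$\mathcal M_n=\frac1{|I|\widehat f_C}\sum_{i\in I}M_{b_H}(\overline c-C_i)\chi_U(U_i)\varepsilon_i.$$

Substitute these expressions in (12). Use $\dot H(c)=S(x)=\widehat S(x)+O(n^{-\eta})$, Lemma 6 and (20). The terms in $\Delta$ cancel, and we obtain

$$\widetilde R(x)-R(x)=\beta_H+\mathcal M_n+\frac{\widehat S(x)}{\overline G(z)}\{\widetilde G(z)-G(z)\}+o_p(n^{-\xi_R}).$$

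Here $\widehat S(x)/\overline G(z)\to\Lambda(u)$ in probability.

Uniformly over $c'$ in the window, $\overline G(z')^{-1}\odot c'$ is within $O(\delta+b_H)=o(\zeta_n)$ of $G(z')^{-1}\odot c$. So the trimming factor $\chi_U$ tends to $1(z'\in\mathcal Z_c)$ for every $z'$. By dominated convergence, $\widehat f_C\to f_C(c)$, and the conditional variance of $\sqrt{nb_H^D}\,\mathcal M_n$ tends to $\|M\|_2^2\sigma_C^2(c)/f_C(c)$.

If $D>d_Z$, then $\xi_0>\xi_H$, so both $\widetilde G(z)-G(z)$ and $\beta_G$ are negligible by (19). If $D<d_Z$, then $\mathcal M_n$ is negligible and Theorem 2 applies. If $D=d_Z$, the conditional covariance of $\mathcal M_n$ with the linear term of (19) is $O(1/n)$, because $(C_i,Z_i)$ has a bounded density. This covariance is negligible. In each case, Lyapunov's theorem applied conditionally gives the result. ■

**Proof of Theorem 4(c).** Here $\xi_0=\xi^*$, and $|I|$ and $|I'|$ are of order $n$. By (19) and (20), on an event of probability tending to one, the conditional root mean square error is

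$$O\big(b^p+(nb^{d_Z})^{-1/2}+\epsilon_n\big)=O(l_nn^{-\xi^*}).$$

It remains to identify the case $D\underline s=d_Z\overline s$ of Lemma 1. If $s\ge p$, this equality forces $D=sd_Z/p<D^*$, which is excluded. If $s<p$, it reads $sD=pd_Z$. ■

### 7.4 Proofs of the Lower Bounds

Fix $c_1\in(0,1)$ and let $\mathcal B=[0,2v_1]\times[0,1]^{d_W}$. Let $\mathcal S$ be the set of $C^\infty$ triples $(f,G,H)$, with $H$ compactly supported, that satisfy A1–A3 with strict inequalities and also

$$\|H\|_\infty<1/2,\qquad \|G-1\|_\infty<c_1,\qquad \partial H/\partial\gamma>1/(20v_1)\ \text{ on }\mathcal B.$$

Identify a triple with the law under which $Y\in\{-1,1\}$ has conditional mean $R$. For large $L$ the set $\mathcal S$ is not empty: take $f$ constant, $G=1$, and $H$ equal to $\gamma/(10v_1)$ times a cutoff.

**Lemma 7.** *Let $D>D^*$ and $(f_0,G_0,H_0)\in\mathcal S$. There is $c_0>0$ with the following property. For every neighborhood $\mathcal V$ of this triple in the supremum norm, all large $n$, and every estimator $\check G$,*

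$$\sup_{P\in\mathcal S\cap\mathcal V}P\big(|\check G-G(z)|>c_0n^{-\xi^*}\big)\ge1/3.$$

**Proof.** *Step 1: scales.* In this proof $b$ and $h$ have new meanings, and constants may depend on the triple. Put $\theta=n^{-\xi^*}$. If $\kappa=d/(p+s)$, let $b=h=\theta^{1/(p+s)}$. Otherwise $s<p$, and we let $b=\theta^{1/p}$ and $h=\theta^{(p-s)/p^2}$. In both cases

$$b\le h,\qquad \theta\le b^p,\qquad b^sh^p=\theta,\qquad n^2\theta^2b^{d_Z}h^D=1.\tag{21}$$

Since $\xi^*<\xi_G$, it follows that $nh^D\le(n\theta^{2+d_Z/p})^{-1}\to0$.

*Step 2: perturbations.* Choose $\psi\in C_c^\infty((-1,1)^D)$ with $\sum_{k\in\mathbb Z^D}\psi(\cdot-k)^2=1$. For signs $\lambda=(\lambda_k)$ put

$$\Xi_\lambda(c)=\sum_k\lambda_k\psi(c/h-k),$$

where the sum is over the bumps that meet $\mathcal B$. Let $\mathbb E$ denote averaging over independent uniform signs. Then $\mathbb E\,\Xi_\lambda=0$ and $\mathbb E\,\Xi_\lambda^2=1$ on $\mathcal B$.

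Choose $\varphi\in C_c^\infty((-1,1)^{d_Z})$ with $\varphi(0)=1$. For a small constant $t>0$ define

$$G_1(z')=G_0(z')+t^2\theta\,\varphi\Big(\frac{z'-z}b\Big),\qquad H_\lambda=H_0+th^p\,\Xi_\lambda,$$

$$g(u,z')=\frac{H_0(G_0(z')\odot u)-H_0(G_1(z')\odot u)}{th^p},\qquad f_\lambda=f_0\,\{1+g\,\Xi_\lambda(G_1(z')\odot u)\}.$$

By (21), $g$ equals

$$-tb^s\varphi\Big(\frac{z'-z}b\Big)\int_0^1v\,\frac{\partial H_0}{\partial\gamma}\big(\{G_0+y(G_1-G_0)\}(z')\odot u\big)\,dy.$$

The derivatives of $G_1$ of order $i\ge1$ are $O(b^{1-i})$. As $b\le h$, the chain rule shows that the derivatives of $f_\lambda-f_0$ of order $i\ge0$ are $O(tb^{s-i})$. Hence

$$\|f_\lambda-f_0\|_{C^s}+\|G_1-G_0\|_{C^p}+\|H_\lambda-H_0\|_{C^p}\lesssim t.$$

The three perturbations, and the gradient of $H_\lambda-H_0$, tend to zero uniformly.

Put $\mathsf m_\lambda=\int f_\lambda$ and $R^i_{\lambda'}(u,z')=H_{\lambda'}(G_i(z')\odot u)$ for $i=0,1$. The law with design density $f_\lambda/\mathsf m_\lambda$ and regression $R^i_{\lambda'}$ has the normalized triple

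$$\big(f_\lambda/\mathsf m_\lambda,\ G_i/\mathsf g,\ H_{\lambda'}(\mathsf g\odot\cdot)\big),\qquad \mathsf g=\int G_if_\lambda/\mathsf m_\lambda.$$

Both $\mathsf m_\lambda$ and $\mathsf g$ tend to one uniformly in the signs. So for small $t$ and large $n$ the triple lies in $\mathcal S\cap\mathcal V$.

*Step 3: two mixtures.* Draw $\lambda$ with probability proportional to $\exp(2n\mathsf m_\lambda)$. As $\mathsf m_\lambda$ is affine in $\lambda$, the signs remain independent. Under hypothesis 1, use the regression $R^1_\lambda$. Under hypothesis 0, use $R^0_{\lambda'}$, where $\lambda'$ is uniform and independent of $\lambda$. In both cases, draw a Poisson number of observations with mean $2n\mathsf m_\lambda$ from the resulting law. With probability tending to one there are at least $n$ of them, and $\check G$ can be applied to the first $n$.

Both $\mathsf m_\lambda$ and $\int G_0f_\lambda$ are affine in $\lambda$, with $O(h^{-D})$ coefficients of size $O(b^sh^D)$. Their standard deviations are thus $O(b^sh^{D/2})$, which is $o(\theta)$ because $D>D^*>2p$. Also $\int(G_1-G_0)f_\lambda=o(\theta)$. So there are constants $\mathsf g_n\to1$, common to the two hypotheses, such that the target under hypothesis $i$ is $G_i(z)/\mathsf g_n+o_p(\theta)$. These two centers differ by $t^2\theta(1+o(1))$.

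*Step 4: distance between the mixtures.* The design has the same distribution under both hypotheses. Join two design points if their values of $G_0(z')\odot u$ are within $3h$ of each other. Since $\theta=o(h)$, different connected components involve disjoint sets of signs.

The prior cancels the Poisson factor $\exp(-2n\mathsf m_\lambda)$. Therefore, given the design, the responses on different components are independent. On a component $\mathcal I$, their probabilities under hypothesis $i$ are $2^{-|\mathcal I|}L^i_{\mathcal I}/\mathbb E\prod_{l\in\mathcal I}f_\lambda(x_l)$, where

$$L^1_{\mathcal I}=\mathbb E\prod_{l\in\mathcal I}f_\lambda(x_l)\{1+y_lR^1_\lambda(x_l)\},\qquad L^0_{\mathcal I}=\mathbb E\prod_{l\in\mathcal I}f_\lambda(x_l)\cdot\mathbb E\prod_{l\in\mathcal I}\{1+y_lR^0_\lambda(x_l)\}.$$

Call a point *local* if $|z_l-z|\le b$. If $\mathcal I$ has no local point, then $L^1_{\mathcal I}=L^0_{\mathcal I}$. The same is true if $|\mathcal I|=1$, because

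$$\mathbb E[f_\lambda R^1_\lambda]=f_0\{H_0(G_1\odot u)+th^pg\}=f_0H_0(G_0\odot u)=\mathbb Ef_\lambda\cdot\mathbb ER^0_\lambda.$$

For a general component we claim that $|L^1_{\mathcal I}-L^0_{\mathcal I}|\le\mathsf C^{|\mathcal I|}t^2\theta$, where $\mathsf C$ does not depend on $t$. Replacing $R^1_\lambda$ by $R^0_\lambda$ in $L^1_{\mathcal I}$ costs at most this much, since $H_\lambda$ is uniformly Lipschitz. What remains is the covariance of $\prod f_\lambda(x_l)$ and $\prod\{1+y_lR^0_\lambda(x_l)\}$. These are within $\mathsf C^{|\mathcal I|}tb^s$ and $\mathsf C^{|\mathcal I|}th^p$ of constants, and $b^sh^p=\theta$. This proves the claim.

All factors in the products are bounded above and away from zero. So the squared Hellinger distance on a component is at most $\mathsf C^{|\mathcal I|}t^4\theta^2$.

Given $\lambda$, the design is a Poisson process with intensity $O(n)$. There are $k^{k-2}$ trees on $k$ labeled points. Hence the expected number of connected sets of size $k$ containing a local point is at most

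$$\frac{(\mathsf Cn)^k}{k!}\,k^{k-1}\,b^{d_Z}h^{D(k-1)}\le(e\mathsf C)^k\,nb^{d_Z}(nh^D)^{k-1}.$$

Squared Hellinger distance is subadditive over independent components. By $nh^D\to0$ and (21), the squared Hellinger distance between the mixtures is at most

$$t^4\theta^2\,nb^{d_Z}\sum_{k\ge2}\mathsf C^k(nh^D)^{k-1}\lesssim t^4.$$

*Step 5: conclusion.* Choose $t$ so that the total variation distance between the mixtures is below $1/10$, and put $c_0=t^2/4$. If the lemma failed, choosing the center nearer to $\check G$ would give a test whose two error probabilities sum to at most $2/3+o(1)$. This is impossible, since that sum is at least $9/10$. ■

**Proof of Theorem 4(b).** For $D>D^*$ this is Lemma 7. For $D=D^*$ we have $\xi^*=\xi_G$, and the classical argument of Stone (1980) applies. Keep $f_0$ and $H_0$ fixed, and compare $G_0$ with $G_1$ for $\theta=n^{-\xi_G}$ and $b=\theta^{1/p}$. The Kullback–Leibler divergence is $O(nt^4\theta^2b^{d_Z})=O(t^4)$, and renormalizing $G_1$ changes it by $o(\theta)$. ■

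**Proof of Theorem 4(a).** The exponent $\xi^*$ is continuous in $(p,s)$. So we can choose $p'>p$, $s'>s$ and $\xi'$ with $\xi^*(p',s')<\xi'<\xi_G(p)$. Since $\xi_G(p)<\xi_G(p')$, Lemma 7 applies with $(p',s')$.

Let $\overline{\mathcal S}$ be the closure, in the supremum norm, of the set $\mathcal S$ for $(p',s')$ and a large $L$. This is a complete metric space. Hölder balls are closed under uniform limits, and first derivatives of $G$ and $H$ converge uniformly by interpolation. So the elements of $\overline{\mathcal S}$ satisfy Assumption A with $(p',s')$ and have the properties listed at the end of Theorem 4.

Suppose that $\check G_n-G(z)=O_p(n^{-\xi_G})$ under every law in $\overline{\mathcal S}$. Then $\overline{\mathcal S}$ is the union of the sets

$$\mathcal F_k=\big\{P\in\overline{\mathcal S}:\ P(|\check G_n-G(z)|>n^{-\xi'})\le1/4\ \text{ for all }n\ge k\big\}.$$

For fixed $n$, the law of the sample is continuous in total variation as a function of the triple, and $G(z)$ is continuous too. The displayed probability is thus lower semicontinuous, so each $\mathcal F_k$ is closed. By Baire's theorem, some $\mathcal F_k$ contains a relative neighborhood of a point of $\mathcal S$. This contradicts Lemma 7, because $n^{-\xi'}=o(n^{-\xi^*(p',s')})$. ■

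## 8 References

Ahn, H. and J. L. Powell (1993), "Semiparametric Estimation of Censored Selection Models with a Nonparametric Selection Mechanism," *Journal of Econometrics*, 58, 3–29.

Aronow, P. M. and P. Lopatto (2026), "Nearly-Minimax Variance Estimation under Rough Random Design," arXiv:2607.13170.

Bonvini, M. and E. H. Kennedy (2022), "Fast Convergence Rates for Dose-Response Estimation," arXiv:2207.11825.

Dobriban, E., R. Mukherjee, J. M. Robins and Z. Wang (2026), "Improved Variance Estimation in Homoskedastic Nonparametric Random-Design Regression via a Two-Scale Approach," arXiv:2609.08783.

Horowitz, J. L. (2001), "Nonparametric Estimation of a Generalized Additive Model with an Unknown Link Function," *Econometrica*, 69, 499–513.

Horowitz, J. L. and E. Mammen (2007), "Rate-Optimal Estimation for a General Class of Nonparametric Regression Models with Unknown Link Functions," *Annals of Statistics*, 35, 2589–2619.

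Horowitz, J. L. and E. Mammen (2011), "Oracle-Efficient Nonparametric Estimation of an Additive Model with an Unknown Link Function," *Econometric Theory*, 27, 582–608.

Hou, Y. and Z. Li (2026), "Minimax Rates for Pointwise CATE Estimation: The Role of Design Smoothness," arXiv:2610.18623.

Jacho-Chávez, D., A. Lewbel and O. Linton (2010), "Identification and Nonparametric Estimation of a Transformed Additively Separable Model," *Journal of Econometrics*, 156, 392–407.

Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman (2024), "Minimax Rates for Heterogeneous Causal Effect Estimation," *Annals of Statistics*, 52, 793–816.

Lewbel, A. and O. Linton (2007), "Nonparametric Matching and Efficient Estimators of Homothetically Separable Functions," *Econometrica*, 75, 1209–1227.

Matzkin, R. L. (1992), "Nonparametric and Distribution-Free Estimation of the Binary Threshold Crossing and the Binary Choice Models," *Econometrica*, 60, 239–270.

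Nemirovsky, A. S. and D. B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

Newey, W. K., F. Hsieh and J. M. Robins (2004), "Twicing Kernels and a Small Bias Property of Semiparametric Estimators," *Econometrica*, 72, 947–962.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," arXiv:0805.3040.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Stone, C. J. (1980), "Optimal Rates of Convergence for Nonparametric Estimators," *Annals of Statistics*, 8, 1348–1360.

Wahl, M. (2014), "A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components," arXiv:1403.1088.
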